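\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}

\title{The Price of Few Rounds in Selling Information\\ without Refunds under Bounded Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers information about a state of nature to a buyer who has a private type and must choose between an active and a passive action. If type and state are independent, a one-round menu of experiments is optimal among all sequential mechanisms. We determine how far this extends to correlated types. We consider finitely many types and states, a buyer who may leave at any time, and a seller who never pays the buyer. Suppose the probabilities that any two types assign to a state differ by a factor of at most $\lambda$. Then the worst-case ratio of the optimal sequential revenue to the optimal one-round revenue is exactly $R(\lambda)$, the root $R\ge 1$ of $R-\ln R=1+\ln\lambda$. With $k$ rounds the ratio is at most $R(1+(\lambda-1)/k)$, and its worst case is $(1+o(1))\ln(\lambda/k)$ as $\lambda/k\to\infty$. In particular, the number of rounds needed to guarantee a third of the optimal revenue grows linearly in $\lambda$. All lower bounds use payoffs that are linear and non-decreasing in the type.
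\end{abstract}

\section{Introduction}

Consider a lender who can approve or reject a loan, and a credit agency that knows more about the applicant than he does. The lender's profit from a repaid loan is his private information. Often so is his view of the applicant, since lenders with different margins serve different customers. The agency can exploit the second kind of difference. It can release a preliminary finding and offer the full report at a fee that depends on that finding. Lenders who disagree about the odds of the finding then expect different bills for the same service. Nothing stops the agency from repeating this many times. How much does it lose by simply posting a menu, or by stopping after a few rounds?

\citet{LSX} study an information \emph{seller} (she) who faces a \emph{buyer} (he) with an active action, worth $v(q,t)=\alpha(q)[t+\beta(q)]$ in state $q$ to type $t$, and a passive action worth $0$. They solve for the optimal menu of experiments in closed form. When $q$ and $t$ are independent, their Lemma~1 shows that this menu is optimal among \emph{all} sequential mechanisms. For correlated $q$ and $t$, their Section~5.2 makes a weaker claim: under additional assumptions the analysis extends, but only within one-round mechanisms with non-negative payments. It gives no comparison with the sequential optimum.

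This paper supplies the best possible comparison in terms of the strength of the correlation. We rule out refunds, that is, payments from the seller to the buyer. Some such restriction is needed, because with refunds the gap is unbounded under arbitrarily weak correlation (Subsection~\ref{sec:refunds}).

\subsection*{Main Result}

We work with finitely many types and states, and with a buyer who is free to leave. Call an instance \emph{$\lambda$-bounded} if the probabilities that any two types assign to any state are within a factor $\lambda$ of each other. Independence is the case $\lambda=1$. Let $R(\lambda)\ge1$ solve $R-\ln R=1+\ln\lambda$.

First, a one-round menu can always approach a $1/R(\lambda)$ fraction of the optimal sequential revenue, and for no $\lambda$ can this fraction be improved. The tight examples have the linear payoffs of \citet{LSX}. In them the coefficients $(\alpha(q),\beta(q))$ are even independent of the type, and only a payoff-irrelevant label is correlated with it. Since $R(1+\delta)=1+\sqrt{2\delta}+O(\delta)$, the optimality of menus degrades at a square-root rate. Beliefs that differ by one percent can make a second round worth more than $14\%$ in extra revenue.

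Second, we show that $k$ rounds do what one round would do if $\lambda-1$ were divided by $k$: the gap is at most $R(1+(\lambda-1)/k)$. This bound does not depend on the numbers of types and states or on the payoffs. The proof compresses an arbitrary mechanism by stopping it at $k-1$ random checkpoints, with fees chosen so that leaving at a well-chosen moment gains the buyer little.

Third, this slow improvement is essentially all that rounds can buy. For $L=\ln(\lambda/k)\ge2$, the worst-case gap with $k$ rounds lies between $L-4\ln L-3$ and $L+\ln L+3$. The lower bound uses the additive payoff $v(q,t)=t+\beta(q)$ with $\beta(q)\in\{-1,0\}$, and it holds against every mechanism that charges the buyer at most $k$ times. For example, as $\lambda\to\infty$, allowing $\sqrt\lambda$ rounds instead of one only halves the worst-case gap.

\subsection*{Related Works}

\textbf{Sequential sale of information.}
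The mechanism space is due to \citet{BKP}, whose work is the closest to ours. They prove that one round suffices under independence. Their Theorem~5.2 gives a correlated instance in which, without refunds, an interactive mechanism earns strictly more than any one-round mechanism. They also prove gaps linear in the number of types between several classes of mechanisms, including menus of experiments and mechanisms that charge after disclosure. \citet{BBS} likewise observe that sequential mechanisms can beat menus. \citet{CIS} characterize optimal dynamic mechanisms in a screening model in which types expect different costs from the same payment schedule, and give conditions for full surplus extraction. The same force drives our examples. To our knowledge, neither the worst-case gain as a function of the correlation nor its dependence on the number of rounds was known. \citet{CXZ} use deposits and refunds to avoid long interactions. In \citet{HS}, information is sold gradually for a different reason, the absence of commitment.

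\textbf{Simple versus optimal menus.}
\citet{LSX}, \citet{BCVZ} and \citet{KSY} compare a posted price for full information with the best one-round menu. The benchmark in those comparisons is the restricted class in ours.

\textbf{Correlation in the sale of goods.}
\citet{CM} show how side bets extract the full surplus. \citet{Robert} and \citet{KW} show that limits on transfers restore continuity near independence. \citet{FLLT} study a seller of a good who holds a private signal about the buyer. Without negative payments, her gain from concealing it can be unbounded, and is bounded by a constant under a regularity condition. In our problem a fee also leaks part of what is being sold, and this is the source of the lower bound for many rounds.

\textbf{Techniques.}
The last step of our upper bound is the random price scaling argument of \citet[Lemma~3.1]{CTT}. For one round, an $O(1+\log\lambda)$ upper bound follows quickly from their work. The new parts are the compression to $k$ rounds and the two lower bounds. The compression uses a discrete form of the multiplicative decomposition of a non-negative supermartingale \citep{IW,Kardaras}. We prove the versions of both tools that we need.

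\section{Model and Problem Formulation}

\subsection{The Setup}

The set $Q$ of states and the set $T\subset\mathbb{R}$ of types are finite. The buyer has type $t$ with probability $f(t)>0$, and conditional on $t$ the state has distribution $\mu_t$. The seller observes only $q$ and the buyer observes only $t$. The active action pays the buyer $v(q,t)$ and the passive action pays $0$. His utility is his expected payoff from the action minus his expected payments. We call $v$ \emph{linear} if $v(q,t)=\alpha(q)[t+\beta(q)]$ with $\alpha\ge0$. Our upper bound allows any $v$.

\begin{definition}[\textbf{Bounded Correlation}]
For $\lambda\ge1$, an instance is $\lambda$-bounded if $\mu_t(q)\le\lambda\,\mu_{t'}(q)$ for all $q\in Q$ and $t,t'\in T$.
\end{definition}

\subsection{Mechanism Space}

The seller commits to a mechanism before seeing the state.

\begin{definition}[\textbf{Sequential Mechanisms without Refunds}]\label{def:seq}
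A sequential mechanism is a finite rooted tree with three kinds of internal nodes.
\begin{itemize}
\item At a \emph{buyer node}, the buyer picks a child.
\item At a \emph{seller node}, a child is drawn from a prescribed distribution that depends on $q$.
\item At a \emph{transfer node}, the buyer pays a prescribed non-negative amount to move to the only child.
\end{itemize}
The buyer sees the current node and may leave at any time, in particular at a transfer node before paying. He takes his action when he leaves or reaches a leaf.
\end{definition}

A pure strategy specifies the buyer's choices, when he leaves, and his final action. There are finitely many, and randomizing does not help him. Each type plays an optimal pure strategy, with ties broken in the seller's favor.

\begin{definition}[\textbf{$k$-round Mechanisms}]
In a $k$-round mechanism the buyer first picks an entry from a menu, and at most $k$ rounds follow. In each round the seller asks for a non-negative price, determined by the entry and the earlier signals. If the buyer pays it, she sends a signal.
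\end{definition}

For $k=1$ these are menus of experiments with upfront prices, as in \citet{LSX}. A \emph{$k$-payment mechanism} is any sequential mechanism with at most $k$ transfer nodes on each root-to-leaf path. This class contains the $k$-round mechanisms and also allows any amount of free communication in both directions.

\subsection{Formulating the Revenue Gap}

Let $\Rev$ be the supremum of the expected revenue over sequential mechanisms, and let $\Rev_k$ be the supremum over $k$-round mechanisms. We study
\[
G_k(\lambda)=\sup\Big\{\frac{\Rev}{\Rev_k}\;:\;\text{the instance is $\lambda$-bounded and }\Rev>0\Big\}.
\]

\section{The Revenue Gap}

The function $r\mapsto r-\ln r$ increases from $1$ to $\infty$ on $[1,\infty)$. Hence
\begin{equation}\label{eq:R}
R(\lambda)-\ln R(\lambda)=1+\ln\lambda,\qquad R(\lambda)\ge1,
\end{equation}
defines a continuous increasing function with $R(1)=1$.

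\begin{theorem}[\textbf{The Price of Few Rounds}]\label{thm:main}
Let $\lambda\ge1$ and let $k\ge1$ be an integer.
\begin{enumerate}
\item $G_k(\lambda)\le R\big(1+\frac{\lambda-1}{k}\big)$.
\item $G_1(\lambda)=R(\lambda)$. This value is approached by the ratio $\Rev_2/\Rev_1$ on instances with linear $v$ in which $(\alpha(q),\beta(q))$ is independent of $t$.
\item If $L=\ln(\lambda/k)\ge2$, then
\[
L-4\ln L-3\;\le\;G_k(\lambda)\;\le\;L+\ln L+3 .
\]
The lower bound holds for $v(q,t)=t+\beta(q)$ with $\beta(q)\in\{-1,0\}$, even if $\Rev_k$ is replaced by the optimal revenue of $k$-payment mechanisms.
\end{enumerate}
\end{theorem}

\begin{remark}
At $\lambda=1$, Part~1 recovers the optimality of one-round mechanisms within our mechanism space. Part~2 shows that this optimality needs the type to be independent of everything the seller observes. Independence from the payoff-relevant part of the state does not improve the guarantee at all.
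\end{remark}

\begin{remark}
In the instances of Part~2, the weighted payoff $\mu_t(q)v(q,t)$ is also linear and non-decreasing in $t$. Convexity and monotonicity of this weighted payoff therefore do not improve the guarantee either.
\end{remark}

\subsection{An Example}

Let $t$ be uniform on $\{1,2\}$. There is a good state $g$ with $v(g,t)=t$, a bad state $b$ with $v(b,t)=t-4$, and two states $z_1,z_2$ with payoff $0$. The beliefs over $(g,b,z_1,z_2)$ are
\[
\mu_1=(0.1,\,0.1,\,0.1,\,0.7),\qquad \mu_2=(0.1,\,0.1,\,0.7,\,0.1).
\]
Full information is worth $0.1$ to type $1$ and $0.2$ to type $2$, and no one-round mechanism earns more than $0.1$ (Lemma~\ref{lem:static} below).

Now offer two entries. The first tells the buyer for free whether $q=z_2$ and, if it is not, sells the state for $1/3$. The second sells the state for $0.2$ upfront. The free signal does not change the odds of $g$ against $b$, so it is useless by itself. Completing the first entry costs type $1$ an expected $0.1$, but would cost type $2$ an expected $0.3$. Each type therefore pays his full value, and the revenue is $0.15$.

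\subsection{The Power of Additional Rounds}

Our bounds determine, up to a constant factor, how many rounds a given guarantee requires as $\lambda$ grows.

\begin{proposition}\label{prop:rounds}
If $k\ge\lambda-1$, then $G_k(\lambda)<2.7$. If $\epsilon\in(0,1)$ and $k\ge2(\lambda-1)/\epsilon^2$, then $G_k(\lambda)\le1/(1-\epsilon)$. Conversely, let $C$ be a positive integer and $\lambda\ge4C\cdot16^C k$. Then there is a $\lambda$-bounded instance with linear $v$ in which a mechanism with $16C^2k+1$ rounds earns more than $C$ times the optimal revenue of $k$-payment mechanisms.
\end{proposition}

The proof is at the end of Subsection~\ref{sec:part3}.

\section{Proof of the Main Theorem}

\subsection{Part 1: Compressing a Mechanism into $k$ Rounds}

Put $\Lambda=1+(\lambda-1)/k$. Fix a $\lambda$-bounded instance and a sequential mechanism $\M$. Let $\sigma_t$ be the strategy that type $t$ plays in $\M$, let $u_t$ be his utility, and let $p_t$ be his expected payment. We first build a $k$-round mechanism that gives no type a better deal than $\M$, but overcharges each type by a factor of only about $\Lambda$. We then discount its prices.

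\begin{lemma}[\textbf{Compression}]\label{lem:compress}
For every $\epsilon>0$ there is a $k$-round mechanism $\M'$ such that, for every type $t$:
\begin{enumerate}
\item[(a)] no strategy in $\M'$ gives him utility above $u_t$;
\item[(b)] some strategy in $\M'$ gives him expected payoff $u_t+p_t$ from his action, at an expected payment of at most $\Lambda p_t+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The menu has one entry for each type. Fix $t$ and write $p=p_t$.

Playing $\sigma_t$ in $\M$ generates a sequence $s_1,\dots,s_d$ of moves at seller nodes. We pad it with dummy moves so that $d$ is constant and no payment follows $s_d$. The law of $s=(s_1,\dots,s_d)$ given $q$ does not depend on which type is playing $\sigma_t$. For $0\le i<d$, let $c_i\ge0$ be the total paid after $s_i$ and before $s_{i+1}$. It is a function of $s_1,\dots,s_i$. Let $\PP$ and $\Ex$ refer to $q\sim\mu_t$. All types have the same null events, and we ignore these.

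\medskip\noindent\textbf{Step 1: spreading the payments over $[0,1]$.}
Let $r_i=\Ex[\sum_{j=i}^{d-1}c_j\mid s_1,\dots,s_i]$, so that $r_0=p$, $r_d=0$ and $c_i\le r_i$. With the convention $0/0=0$, define
\[
K_0=0,\qquad K_{i+1}=K_i+(1-K_i)\frac{c_i}{r_i},\qquad M_i=\frac{r_i}{1-K_i}.
\]
Then $0=K_0\le\dots\le K_d\le1$, and $K_{i+1}$ is a function of $s_1,\dots,s_i$. If $K_i=1$, then $c_j=r_j$ for some $j<i$, so $r_i=0$ and $M_i=0$. In all cases
\begin{equation}\label{eq:decomp}
c_i=M_i\,(K_{i+1}-K_i).
\end{equation}
If $K_{i+1}<1$, then $\Ex[M_{i+1}\mid s_1,\dots,s_i]=(r_i-c_i)/(1-K_{i+1})=M_i$. Otherwise $M_{i+1}=0$. So $(M_i)$ is a non-negative $\PP$-supermartingale with $M_0=p$.

For $x\in[0,1]$, let $\iota(x)$ be the least $i<d$ with $K_{i+1}>x$, and let $\iota(x)=d$ if there is none. This is a stopping time, it is non-decreasing in $x$, and $\iota(1)=d$. Write $M(x)=M_{\iota(x)}$. We have $K_{\iota(x)}\le x$, and $M(\cdot)$ equals $M_i$ on $[K_i,K_{i+1})$. By \eqref{eq:decomp},
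\begin{equation}\label{eq:oldcost}
\sum_{i<\iota(x)}c_i\le\int_0^xM(y)\,\dd y .
\end{equation}

\medskip\noindent\textbf{Step 2: the entry for type $t$.}
The seller privately simulates $s$. Independently of $(q,s)$, she draws $k-1$ independent uniform points of $[0,1]$ and sorts them as $U_1<\dots<U_{k-1}$. Put $U_0=0$ and $U_k=1$. Let $B_0=p$ and $B_j=M(U_j)$ for $1\le j<k$, and define
\[
X_j=\frac{1-U_j}{k-j}\,B_j\quad(0\le j<k),\qquad X_k=\int_{U_{k-1}}^1M(x)\,\dd x .
\]
The price of round $1$ is $\lambda p/k$. The signal in round $j$ consists of $s_1,\dots,s_{\iota(U_j)}$ and, if $j<k$, the price of round $j+1$. That price is $X_j$ rounded up to a multiple of $\epsilon/k$. The variables $X_0=p/k$ and $X_k$ are used only in the analysis.

The $X_j$ are bounded, so there are finitely many possible signals. Their conditional laws given $q$ and the earlier signals define a finite tree with $k$ rounds.

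\medskip\noindent\textbf{Step 3: two properties of the prices.}
Let $\HH_0$ be the trivial $\sigma$-field. For $j\ge1$, let $\HH_j$ be generated by $U_1,\dots,U_j$ and the sequence $(s_1,\dots,s_{\iota(U_j)})$. It determines $X_j$ and the first $j$ signals. Let $\HH_j^+\supseteq\HH_j$ be generated by $U_1,\dots,U_j$ and all of $(q,s)$.

For $1\le j<k$, conditional on $\HH^+_{j-1}$, the point $U_j$ is the minimum of $k-j$ independent uniform points of $[U_{j-1},1]$. Its survival function on this interval is $S(x)=\big(\frac{1-x}{1-U_{j-1}}\big)^{k-j}$ and its density is $\frac{k-j}{1-x}S(x)$. Let $\Ex'$ denote expectation when $q\sim\mu_{t'}$, for an arbitrary type $t'$. Then
\begin{equation}\label{eq:unbiased}
\Ex'[X_j\mid\HH_{j-1}^+]=\Ex'\Big[\int_{U_{j-1}}^{U_j}M(x)\,\dd x\;\Big|\;\HH_{j-1}^+\Big]\qquad(1\le j\le k).
\end{equation}
Indeed, for $j<k$ both sides equal $\int_{U_{j-1}}^1M(x)S(x)\,\dd x$, and for $j=k$ this is the definition of $X_k$.

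The second property holds under the belief of type $t$:
\begin{equation}\label{eq:super}
\Ex[X_j\mid\HH_{j-1}]\le X_{j-1}\qquad(1\le j\le k).
\end{equation}
To see this, condition also on $U=(U_1,\dots,U_{k-1})$. Optional sampling for $(M_i)$ gives $\Ex[M(x)\mid\HH_{j-1},U]\le B_{j-1}$ for all $x\ge U_{j-1}$. For $j<k$ it follows that
\[
\Ex[X_j\mid\HH_{j-1}]\le B_{j-1}\,\Ex\Big[\frac{1-U_j}{k-j}\;\Big|\;\HH_{j-1}\Big]=B_{j-1}\,\frac{1-U_{j-1}}{k-j+1}=X_{j-1}.
\]
For $j=k$, integrating over $x$ gives the bound $(1-U_{k-1})B_{k-1}=X_{k-1}$.

\medskip\noindent\textbf{Step 4: proof of (b).}
If type $t$ buys all $k$ rounds of his entry, he learns $s$ and can take the action that $\sigma_t$ prescribes. By \eqref{eq:super}, $\Ex[X_j]\le p/k$ for all $j$. His expected payment is therefore at most $\lambda p/k+(k-1)p/k+\epsilon=\Lambda p+\epsilon$.

\medskip\noindent\textbf{Step 5: proof of (a).}
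Let any type $t'$, possibly $t$ itself, pick this entry and play a pure strategy. If he refuses the first price he learns nothing, which he could also do in $\M$. Otherwise the number $J\in\{1,\dots,k\}$ of rounds that he buys is a stopping time for $(\HH_j)$.

He can reproduce the same decision in $\M$. He draws $U$ himself, follows $\sigma_t$, computes the signals of the entry from what he sees, and leaves right after $s_{\iota(U_J)}$. Since $\{J\ge j\}\in\HH_{j-1}^+$, \eqref{eq:oldcost} and \eqref{eq:unbiased} bound his expected payment in $\M$ by
\[
\Ex'\Big[\int_0^{U_J}M(x)\,\dd x\Big]=\Ex'\Big[\sum_{j=1}^{J-1}X_j\Big]+\Ex'[X_J].
\]
The law of $(q,s,U)$ under $\mu_{t'}$ is at most $\lambda$ times its law under $\mu_t$, and $X_J\ge0$. By \eqref{eq:super} and optional stopping,
\[
\Ex'[X_J]\le\lambda\,\Ex[X_J]\le\lambda X_0=\lambda p/k .
\]
In $\M'$ he pays at least $\lambda p/k+\sum_{j=1}^{J-1}X_j$. So the same decision costs him no more in $\M$ than in $\M'$, and his utility in $\M'$ is at most $u_{t'}$.
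\end{proof}

\begin{proof}[Proof of Part 1]
We may assume $\lambda>1$, since $G_k$ is non-decreasing and $R$ is continuous. Let $R=R(\Lambda)>1$ and $\theta_0=1/(\Lambda R)$. By \eqref{eq:R}, $\ln(1/\theta_0)=R-1$.

Following \citet{CTT}, multiply all prices in $\M'$ by $\theta\in[\theta_0,1]$ and let $V_t(\theta)$ be the optimal utility of type $t$. This is a maximum of finitely many affine functions of $\theta$. At all but finitely many $\theta$, every optimal strategy therefore pays $-\theta V_t'(\theta)$ in expectation, and so $-\theta\sum_tf(t)V_t'(\theta)\le\Rev_k$. Dividing by $\theta$ and integrating gives
\[
\sum_tf(t)\,[V_t(\theta_0)-V_t(1)]\le(R-1)\,\Rev_k .
\]
By Lemma~\ref{lem:compress}, $V_t(1)\le u_t$ and $V_t(\theta_0)\ge u_t+(1-1/R)p_t-\epsilon$. Letting $\epsilon\to0$, we get $\sum_tf(t)p_t\le R\cdot\Rev_k$. Since $\M$ was arbitrary, $\Rev\le R\cdot\Rev_k$.
\end{proof}

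\subsection{Part 2: A Tight Instance for One Round}\label{sec:part2}

Part~1 gives $G_1(\lambda)\le R(\lambda)$, which settles the case $\lambda=1$. Let $\lambda>1$ and $n\ge2$. The types are $1,\dots,n$, with $\Pr[t\ge i]=1/i$. The states are $g,b,z_1,\dots,z_n$, and
\[
v(g,t)=t,\qquad v(b,t)=t-2n,\qquad v(z_j,t)=0 .
\]
For a small $\eta>0$, put $a=(1-2\eta)/(1+(n-1)\lambda)$ and
\[
\mu_i(g)=\mu_i(b)=\eta,\qquad\mu_i(z_i)=a,\qquad\mu_i(z_j)=\lambda a\quad(j\ne i).
\]
This instance is $\lambda$-bounded. It is linear, with $\alpha(z_j)=\beta(z_j)=0$, and $(\alpha(q),\beta(q))$ has the same distribution under every $\mu_i$.

\begin{lemma}\label{lem:static}
In this instance, $\Rev_1=\eta$.
\end{lemma}

\begin{proof}
Selling full information at price $\eta$ earns $\eta$. Conversely, take any one-round mechanism. Suppose type $i$ pays $p_i$ and is active with probability $y_i$ in state $g$ and $y_i'$ in state $b$. His utility is $u_i=\eta[iy_i+(i-2n)y_i']-p_i\ge0$. Type $i+1$ can copy him at the same price, so $u_{i+1}\ge u_i+\eta y_i$. Hence $p_i\le\eta\big(iy_i-\sum_{j<i}y_j\big)$, and the revenue is at most
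\[
\eta\sum_{i=1}^ny_i\big(if(i)-\Pr[t>i]\big)=\eta\,y_n\le\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $1<\lambda'<\lambda$ and $R'=R(\lambda')$. For all small enough $\eta$,
\[
\Rev_2\ge\eta\,\frac{R'}{R'+\ln n}\sum_{i=1}^n\frac1i .
\]
\end{lemma}

\begin{proof}
Put $D=R'+\ln n$, $x_i=(R'+\ln i)/D\in(0,1]$ and $p_i=R'i/D$. The first round of entry $i$ is free. In it the seller raises a flag with probability $x_i$ in states $g$ and $b$, with probability $1$ in state $z_i$, and never in other states. If there is no flag, the mechanism ends. If there is a flag, she offers to reveal $q$ at the price $\eta p_i/(a+2\eta x_i)$.

After either outcome of the first round, $g$ and $b$ are equally likely, and $v(g,t)+v(b,t)\le0$. A buyer who does not pay thus gets utility at most $0$. If type $j$ picks entry $j$ and pays upon a flag, his expected payment is $\eta p_j$ and his utility is
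\[
\eta(jx_j-p_j)=\eta\,\frac{j\ln j}{D}\ge0 .
\]
If he does so in an entry $i\ne j$, his expected payment is $\eta p_i\frac{\lambda a+2\eta x_i}{a+2\eta x_i}$. For small $\eta$ this is at least $\eta\lambda'p_i$, so his utility is at most $\eta(jx_i-\lambda'p_i)$. Put $y=\lambda'R'i/j$. Since $\ln(\lambda'R')=R'-1$,
\[
(jx_i-\lambda'p_i)-(jx_j-p_j)=\frac jD\Big(R'+\ln\frac ij-y\Big)=\frac jD\,(1+\ln y-y)\le0 .
\]
So it is optimal for each type to pick his own entry and pay. The revenue is at least $\eta R'\,\Ex[t]/D$, and $\Ex[t]=\sum_i1/i$.
\end{proof}

The two lemmas prove Part~2, by letting $n\to\infty$ and then $\lambda'\to\lambda$.

\subsection{Part 3: An Instance That Needs Many Payments}\label{sec:part3}

In the previous instance, a single payment deters all imitators at once. We now make each imitator require a payment of his own. The bad states have probabilities on widely separated scales. Type $j$ is ready to act once the states on scales $0,\dots,j$ have been excluded, and the only bad state that he overweights is the one on scale $j$. A fee charged at an earlier scale costs him about the same as anyone else. A fee charged at a later scale comes too late, because the request for it tells him enough to act. Each payment can therefore single out only one type.

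\medskip\noindent\textbf{The instance.}
Fix integers $m\ge2$ and $N\ge1$, and a number $h\in(0,1)$, such that
\begin{equation}\label{eq:budget}
\frac{N}{h\,(1-h)^{m-1}}\le\lambda .
\end{equation}
There are $n=mN$ types, indexed by $i=1,\dots,n$ and split into consecutive groups $I_1,\dots,I_m$ of size $N$. Let $F_0=0$ and $F_\ell=(1-h)^{m-\ell}$ for $1\le\ell\le m$. Group $I_\ell$ has probability $F_\ell-F_{\ell-1}$, shared equally among its members. Put $w_i=1/F_\ell$ for $i\in I_\ell$. Then
\begin{equation}\label{eq:w}
w_i\ge1,\qquad\sum_{i=1}^nw_i\le\lambda,\qquad\sum_{i=1}^n\Pr[\text{type }i]\,w_i=1+(m-1)h,
\end{equation}
where the second bound follows from \eqref{eq:budget}.

Let $\eta>0$ be small, and put $\gamma=\sqrt\eta$ and $\zeta=\eta^{2n+2}$. Constants in $O(\cdot)$, and the meaning of ``small'', depend only on $m,N,h,\lambda$. The states are $0,1,\dots,n+1$. State $n+1$ is good, with $v(n+1,t)=t$. The other states are bad, with $v(q,t)=t-1$. Type $i$ is the number
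\[
t_i=1-\delta_i,\qquad\text{where }\delta_i=\eta^{2(n-i)+1}.
\]
His belief is $\mu_i(q)=\kappa_i(q)\,\eta^{2q}$, where
\[
\kappa_i(i)=\lambda,\qquad\kappa_i(n+1)=w_i,\qquad\kappa_i(q)=1\ \text{ for all other }q\ge1,
\]
and $\kappa_i(0)\in[1-\eta,1]$ makes the total mass $1$. By \eqref{eq:w} we have $1\le w_i\le\lambda$ and $\lambda\ge2$, so the instance is $\lambda$-bounded.

Being active in the good state contributes $\zeta w_it_i=\zeta(w_i-O(\eta))$ to the expected payoff of type $i$. Being active in a bad state $q$ subtracts
\begin{equation}\label{eq:loss}
\delta_i\,\mu_i(q)=\zeta\,\kappa_i(q)\,\eta^{2(q-i)-1}.
\end{equation}
This is $\zeta\lambda/\eta$ for $q=i$, and $O(\eta)\zeta$ for $q>i$.

\begin{lemma}[\textbf{Many Rounds}]\label{lem:many}
For small $\eta$, a mechanism with $n+1$ rounds earns at least $\zeta(1-\gamma)\big(1+(m-1)h\big)$.
\end{lemma}

\begin{proof}
Define $\phi_1,\dots,\phi_n$ recursively by
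\[
\sum_{j<i}\phi_j+\lambda\phi_i=(1-\gamma)w_i .
\]
By induction, $0\le\phi_i\le(1-\gamma)w_i/\lambda$. Indeed, these bounds for $j<i$, together with \eqref{eq:w}, give $0\le\sum_{j<i}\phi_j\le1-\gamma\le(1-\gamma)w_i$.

The menu has one entry. The seller first reveals for free whether $q=0$. For $j=1,\dots,n$, once the buyer has learned that $q\ge j$, she offers step $j$: to reveal whether $q=j$, at the price $\zeta\phi_j\eta^{-2j}$. The mechanism ends when $q$ is identified.

Apart from the final action, a pure strategy is described by the number $r$ of steps that the buyer is willing to buy. For $j\le r$, the expected payment of type $i$ at step $j$ is $\zeta\phi_j\eta^{-2j}\sum_{q\ge j}\mu_i(q)$. This lies between $\zeta\phi_j\kappa_i(j)$ and $\zeta\phi_j(\kappa_i(j)+O(\eta^2))$.

If $r<i$, he never distinguishes the good state from state $i$, so by \eqref{eq:loss} his utility is at most $0$. If $r=i$ and he is active exactly when $q>i$, his utility is at least
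\[
\zeta\big(w_i-(1-\gamma)w_i-O(\eta)\big)>0 .
\]
Every optimal strategy therefore has $r\ge i$, and pays at least $\zeta(1-\gamma)w_i$ in expectation. The claim follows from \eqref{eq:w}.
\end{proof}

Now fix any $k$-payment mechanism, and let $\sigma_i$ be the strategy played by type $i$. Write his expected payment as $\zeta p_i$, and let $x_i$ be the probability that he is active conditional on the good state. His utility is at least $0$ and at most $\zeta(w_ix_i-p_i)$. In particular, $p_i\le w_ix_i\le\lambda$.

\begin{lemma}[\textbf{Each Payment Deters One Type}]\label{lem:imitate}
There are numbers $a_{ij}\ge0$, with $\sum_{j=1}^na_{ij}\le k$ for each $i$, such that for all $j<i$,
\[
\frac{p_j-p_i}{w_j}\le x_j-x_i+a_{ij}+O(\gamma).
\]
\end{lemma}

\begin{proof}
For a node $\nu$, let $y_\nu(q)$ be the product of the seller's transition probabilities in state $q$ along the path to $\nu$. Put $|\nu|=\sum_{q=0}^{n+1}\eta^{2q}y_\nu(q)$, and ignore nodes with $|\nu|=0$. The \emph{level} of $\nu$ is the largest $q$ such that
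\[
\eta^{2q}y_\nu(q)\ge\gamma\,|\nu| .
\]
It exists because $(n+2)\gamma\le1$ for small $\eta$. If a type $i$ plays a pure strategy consistent with the path to $\nu$, he reaches $\nu$ with probability
\begin{equation}\label{eq:reach}
\sum_q\kappa_i(q)\,\eta^{2q}y_\nu(q)\in\big[(1-\eta)|\nu|,\ \lambda|\nu|\big].
\end{equation}

Let $a_{ij}$ be the probability, conditional on the good state, that $\sigma_i$ pays at some transfer node of level $j$. A path has at most $k$ transfer nodes, so $\sum_ja_{ij}\le k$.

Let $j<i$, and consider the following strategy for type $j$. He follows $\sigma_i$ until the first transfer node of level at least $j$ at which $\sigma_i$ would pay. There he leaves without paying. He is passive if the level equals $j$, and active if it exceeds $j$. If he meets no such node, he completes $\sigma_i$, including its action. We bound his payments, gains and losses in turn.

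\emph{Payments.} He pays only at nodes $\nu$ of level below $j$ at which $\sigma_i$ pays. At such a node, states $j$ and $n+1$ each contribute less than $\gamma|\nu|$ to $|\nu|$, and $\kappa_j\le1$ on all other states. So he reaches $\nu$ with probability at most $(1+2\lambda\gamma)|\nu|$. By \eqref{eq:reach}, his expected payment is at most
\[
\frac{1+2\lambda\gamma}{1-\eta}\,\zeta p_i=\zeta\big(p_i+O(\gamma)\big).
\]

\emph{Gains.} He is active on every play on which $\sigma_i$ would end up active without paying at a node of level $j$. In the good state this has probability at least $x_i-a_{ij}$. The good state thus contributes at least $\zeta\big(w_j(x_i-a_{ij})-O(\eta)\big)$ to his payoff.

\emph{Losses after leaving early.} Let $A$ be the set of nodes at which he leaves early and is active. Each $\nu\in A$ has level above $j$, so $|\nu|\le\gamma^{-1}\sum_{q>j}\eta^{2q}y_\nu(q)$. Leaving at different nodes are disjoint events, so $\sum_{\nu\in A}y_\nu(q)\le1$ for every $q$. Hence $\sum_{\nu\in A}|\nu|\le2\eta^{2j+2}/\gamma$. By \eqref{eq:reach}, his expected loss at these nodes is at most
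\[
\delta_j\cdot\lambda\cdot2\eta^{2j+2}/\gamma=2\lambda\gamma\zeta .
\]

\emph{Losses after completing $\sigma_i$.} Type $i$ has non-negative utility, so his expected loss in the bad states is at most $\zeta w_i$. Since $j<i$, we have $\delta_j\mu_j(q)\le\lambda\eta^2\,\delta_i\mu_i(q)$ for every $q$. The expected loss of type $j$ on completed plays is therefore $O(\eta^2)\zeta$.

This strategy cannot beat $\sigma_j$, so
\[
w_jx_j-p_j\ge w_j(x_i-a_{ij})-p_i-O(\gamma).
\]
Dividing by $w_j\ge1$ gives the claim. None of the error terms depends on the mechanism.
\end{proof}

\begin{lemma}[\textbf{Few Payments}]\label{lem:few}
Every $k$-payment mechanism earns at most $\zeta\big(1+(m-1)k/N+O(\gamma)\big)$.
\end{lemma}

\begin{proof}
Let $\bar p_\ell$ and $\bar x_\ell$ be the averages of $p_i$ and $x_i$ over $I_\ell$. For $\ell<m$, averaging Lemma~\ref{lem:imitate} over $j\in I_\ell$ and $i\in I_{\ell+1}$ gives
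\[
F_\ell\,(\bar p_\ell-\bar p_{\ell+1})\le\bar x_\ell-\bar x_{\ell+1}+\frac kN+O(\gamma).
\]
Also $\bar p_m\le\bar x_m$, because $w_i=1$ on $I_m$. The revenue divided by $\zeta$ is
\[
\sum_{\ell=1}^m(F_\ell-F_{\ell-1})\,\bar p_\ell=\sum_{\ell=1}^{m-1}F_\ell\,(\bar p_\ell-\bar p_{\ell+1})+\bar p_m\le\bar x_1+\frac{(m-1)k}{N}+O(\gamma),
\]
and $\bar x_1\le1$.
\end{proof}

Letting $\eta\to0$ in Lemmas~\ref{lem:many} and~\ref{lem:few}, we see that \eqref{eq:budget} implies
\begin{equation}\label{eq:ratio}
G_k(\lambda)\ge\frac{1+(m-1)h}{1+(m-1)k/N},
\end{equation}
and that this bound holds against all $k$-payment mechanisms.

\begin{proof}[Proof of Part 3]
For the lower bound, let $Z=L-4\ln L-1$. We must show that the gap is at least $Z-2$. The gap is always at least $1$, so assume $Z>3$. Take
\[
h=1/L,\qquad N=\lceil kL^3\rceil,\qquad m=1+\lfloor Z/\rho\rfloor,\qquad\text{where }\rho=-\ln(1-h).
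\]
Since $h\le\rho\le h/(1-h)\le1$, we have $m\ge2$. The left side of \eqref{eq:budget} is at most $2kL^4e^Z=2\lambda/e$, so \eqref{eq:ratio} applies. As $m-1\le Z/h\le L^2$, its denominator is at most $1+1/L$. As $Zh\le1$, its numerator is at least $1+Z(1-h)-h\ge Z-1$. The ratio is therefore at least $(Z-1)(1-1/L)\ge Z-2$.

For the upper bound, note that $1+\ln\big(1+\frac{\lambda-1}{k}\big)\le1+\ln(2\lambda/k)<L+1.7$. The number $r=L+\ln L+3$ is at most $3L$ when $L\ge2$, so $r-\ln r\ge L+3-\ln3>L+1.9$. Thus $R\big(1+\frac{\lambda-1}{k}\big)\le r$, and Part~1 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rounds}]
The first claim follows from Part~1 and $2.7-\ln2.7>1+\ln2$. For the second, $r=1/(1-\epsilon)$ satisfies
\[
r-1-\ln r=\sum_{j\ge2}\Big(1-\frac1j\Big)\epsilon^j\ge\frac{\epsilon^2}{2}\ge\frac{\lambda-1}{k}\ge\ln\Big(1+\frac{\lambda-1}{k}\Big),
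\]
so Part~1 gives $G_k(\lambda)\le r$. For the last claim, take $h=1/2$, $m=4C$ and $N=4Ck$. Then \eqref{eq:budget} holds and $n=16C^2k$. The numerator in \eqref{eq:ratio} exceeds $2C$ and the denominator is below $2$.
\end{proof}

\section{Generalizations and Limits}

\subsection{More Actions and Committed Buyers}

The proof of Part~1 uses only that the buyer's action is a function of what he has seen. It applies unchanged to any finite set of actions with arbitrary payoffs. The lower bounds already hold with two actions, so Theorem~\ref{thm:main} also describes the general finite model of \citet{BKP} without payments to the buyer.

For $k=1$, the strategy simulated in Step~5 of Lemma~\ref{lem:compress} follows $\sigma_t$ to its end. The bound $R(\lambda)$ for one-round menus therefore holds even against mechanisms with non-negative payments that the buyer may decline at the outset but cannot leave afterwards.

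\subsection{Refunds}\label{sec:refunds}

If the seller may pay the buyer, the one-round gap is infinite for every $\lambda>1$. This follows from the side bets of \citet{CM}, as used by \citet{BKP}. In the instance of Subsection~\ref{sec:part2}, let entry $i$ collect $\eta i+B(1-a)$, reveal $q$, and return $B$ unless $q=z_i$. Type $i$ expects to pay $\eta i$, his value for full information. Every other type expects to pay $B(\lambda-1)a$ more. For large $B$ the revenue is $\eta\sum_{i\le n}1/i$, whereas $\Rev_1=\eta$.

\subsection{Remaining Gaps}

For $k\ge2$ we have not determined $G_k(\lambda)$ exactly. When $\lambda/k$ is large, our bounds differ by an additive $O(\log\log(\lambda/k))$. When $(\lambda-1)/k$ is small, Part~1 gives $G_k(\lambda)\le1+O\big(\sqrt{(\lambda-1)/k}\big)$, and we have shown this rate to be tight only for $k=1$.

\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2012)]{BKP}
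M.~Babaioff, R.~Kleinberg, and R.~Paes Leme (2012).
Optimal mechanisms for selling information.
In \emph{ACM Conference on Electronic Commerce}. arXiv:1204.5519.

\bibitem[Bergemann et~al.(2018)]{BBS}
D.~Bergemann, A.~Bonatti, and A.~Smolin (2018).
The design and price of information.
\emph{American Economic Review}, 108(1).

\bibitem[Bergemann et~al.(2022)]{BCVZ}
D.~Bergemann, Y.~Cai, G.~Velegkas, and M.~Zhao (2022).
Is selling complete information (approximately) optimal?
In \emph{ACM Conference on Economics and Computation}. arXiv:2202.09013.

\bibitem[Chawla et~al.(2019)]{CTT}
S.~Chawla, Y.~Teng, and C.~Tzamos (2019).
Buy-many mechanisms are not much better than item pricing.
In \emph{ACM Conference on Economics and Computation}. arXiv:1902.10315.

\bibitem[Chen et~al.(2025)]{CIS}
C.-H.~Chen, J.~Ishida, and W.~Suen (2025).
Dynamic pricing of information: Belief divergence and surplus extraction.
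ISER Discussion Paper 1294, University of Osaka.

\bibitem[Chen et~al.(2020)]{CXZ}
Y.~Chen, H.~Xu, and S.~Zheng (2020).
Selling information through consulting.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Cr\'emer and McLean(1988)]{CM}
J.~Cr\'emer and R.~P.~McLean (1988).
Full extraction of the surplus in Bayesian and dominant strategy auctions.
\emph{Econometrica}, 56(6).

\bibitem[Fu et~al.(2018)]{FLLT}
H.~Fu, C.~Liaw, P.~Lu, and Z.~G.~Tang (2018).
The value of information concealment.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1707.05875.

\bibitem[H\"orner and Skrzypacz(2016)]{HS}
J.~H\"orner and A.~Skrzypacz (2016).
Selling information.
\emph{Journal of Political Economy}, 124(6).

\bibitem[It\^o and Watanabe(1965)]{IW}
K.~It\^o and S.~Watanabe (1965).
Transformation of Markov processes by multiplicative functionals.
\emph{Annales de l'Institut Fourier}, 15(1).

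\bibitem[Kardaras(2010)]{Kardaras}
C.~Kardaras (2010).
Num\'eraire-invariant preferences in financial modeling.
\emph{Annals of Applied Probability}, 20(5).

\bibitem[Kosmopoulou and Williams(1998)]{KW}
G.~Kosmopoulou and S.~R.~Williams (1998).
The robustness of the independent private value model in Bayesian mechanism design.
\emph{Economic Theory}, 12(2).

\bibitem[Kuwahara et~al.(2026)]{KSY}
K.~Kuwahara, K.~Shimizu, and A.~Yago (2026).
When is posted pricing optimal for selling information?
arXiv:2612.03040.

\bibitem[Liu et~al.(2021)]{LSX}
S.~Liu, W.~Shen, and H.~Xu (2021).
Optimal pricing of information.
In \emph{ACM Conference on Economics and Computation}. Numbering refers to the full version on arXiv.

\bibitem[Robert(1991)]{Robert}
J.~Robert (1991).
Continuity in auction design.
\emph{Journal of Economic Theory}, 55(1).

\end{thebibliography}

\end{document}
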